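\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cU}{\mathcal U}
\newcommand{\N}{\mathbb N}
\newcommand{\ass}[2]{\par\medskip\noindent(#1) {\itshape #2}\par\medskip}

\title{\bf Stability of the average reward under time discretization of Markov controls: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a corrected form of Stettner's stability theorem for time discretized controlled Markov processes. Under Kartashov's contraction condition, a one step moment bound and continuity in the control parameter, invariant measures of the discretized process converge in a weighted norm when Borel Markov controls converge pointwise. If the discretization converges and the reward is suitably integrable, average rewards converge in the iterated limit. All constants may depend on the control. The double limit and the continuity of the continuous time functional are false under the original assumptions. We give a counterexample, and prove both when contraction and discretization are uniform along the sequence of controls.
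\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space, $U$ a compact set of actions and $\cU$ the set of all Borel maps $u:E\to U$, the Markov controls. We write $u_n\to u$ for pointwise convergence. Each $u\in\cU$ determines a measurable Markov process $(X^u_t)_{t\ge0}$ with semigroup $(T^u_t)$. For $m\in\N=\{1,2,\dots\}$ it is approximated by a chain $(X^{(m),u}_{i2^{-m}})_{i\ge0}$ whose one step kernel $Q^u_m(x,\cdot)=Q_m^{u(x)}(x,\cdot)$ depends on $u$ only through the current action. The kernels over one unit of time are
\[
P^u_m=(Q^u_m)^{2^m},\qquad P^u_\infty=T^u_1 .
\]
Let $c:E\times U\to\mathbb R$ be Borel and continuous in the action, and put $c_u(x)=c(x,u(x))$. The {\it average reward per unit time} and its discrete version are
\begin{align*}
J_x(u)=J^\infty_x(u)&=\liminf_{t\to\infty}\frac1t\,E_x\int_0^tc_u(X^u_s)\,ds,\\
J^m_x(u)&=\liminf_{k\to\infty}\frac1k\,E_x\sum_{i=0}^{k-1}c_u\big(X^{(m),u}_{i2^{-m}}\big).
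\end{align*}

The main result of Stettner \cite[Theorem 2]{S} makes three assertions about a sequence $u_n\to u$:
\begin{itemize}
\item[(A)] for fixed $m$ the invariant measures converge in a weighted variation norm;
\item[(B)] $J^m_x(u_n)\to J_x(u)$ as $n,m\to\infty$;
\item[(C)] $J_x(u_n)\to J_x(u)$.
\end{itemize}
We prove (A) and (B) with no uniformity in the control. Here (B) is the iterated limit, first $n\to\infty$ and then $m\to\infty$, which is what the argument in \cite{S} addresses. Remark \ref{rem} says exactly how we read the assumptions. The rest of the theorem cannot be proved as printed: by Example \ref{ex1}, both (C) and the unrestricted double limit in (B) can fail. We prove them under an added uniformity along $(u_n)$, of the kind that \cite[Theorem 5]{S} assumes for risk sensitive functionals. Those functionals are not considered here.

The proof in \cite{S}, like its discrete time predecessor \cite{S0}, reaches invariant measures through long finite horizons. It combines a geometric ergodicity theorem quoted from \cite{HL}, two inductions on the number of steps, and convergence of the rewards collected in unit time. We compare invariant measures directly, as fixed points of contractions. One inequality, (\ref{key}) below, and dominated convergence then give all the limits. The two ergodicity assumptions of \cite{S} and the assumed convergence of unit time rewards are not needed. Section 2 contains the whole proof when the contraction coefficients of the controls $u_n$ stay away from $1$, which the argument of \cite{S} uses tacitly. Section 3 serves only to remove that restriction from (A) and the iterated limit.

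The tools are classical. The contraction condition is due to Kartashov \cite{K}; see also \cite{HM}. Inequality (\ref{key}) is the usual error estimate for a Banach fixed point. Perturbation bounds of this type appear in \cite{Se,K,RS}, and \cite{RS} also uses the telescoping identity (\ref{tel}). Those bounds are stated with a supremum over the state, which need not be small when controls converge only pointwise. We keep an integral instead, taken against the invariant measure of the {\it limit} kernel. Section 3 uses the subsequence splitting argument of Kadec and Pe\l czy\'nski \cite{KP}, written out in full. The principle that stability under every Markov control forces some uniformity is known in other settings; see \cite{AB} for diffusions.

\section{Average reward per unit time problem}

Fix a Borel function $V:E\to[1,\infty)$. Let $B_V$ be the space of Borel functions with $\|f\|_V=\sup|f|/V<\infty$, and for a signed measure put $\|\eta\|_V=\int V\,d|\eta|$. The probability measures with $\nu(V)<\infty$ form a complete metric space $P_V(E)$ in this norm.

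Call a sequence $(f_n)$ {\it null} if it is bounded in $B_V$ and tends to $0$ pointwise. By dominated convergence, $\nu(f_n)\to0$ for $\nu\in P_V(E)$, and $(Qf_n)$ is again null for any kernel $Q$ with $QV\in B_V$.

For $\rho\in(0,1)$, call a Markov kernel $P$ {\it $\rho$-contracting} if $PV$ is finite and
\begin{equation}\label{kar}
\|P(x,\cdot)-P(x',\cdot)\|_V\le\rho\,[V(x)+V(x')],\qquad x,x'\in E.
\end{equation}
Fixing $x'$ shows that then $PV\in B_V$, so $P$ maps $P_V(E)$ into itself.

\begin{lemma}\label{lem1}
A $\rho$-contracting kernel $P$ satisfies
\begin{equation}\label{con}
\|\nu P-\nu'P\|_V\le\rho\,\|\nu-\nu'\|_V,\qquad \nu,\nu'\in P_V(E).
\end{equation}
It has exactly one invariant probability measure $\mu$, and $\mu\in P_V(E)$. If $\nu\in P_V(E)$ is invariant for another Markov kernel $R$, then
\begin{equation}\label{key}
\|\nu-\mu\|_V\le\frac1{1-\rho}\int_E\|R(x,\cdot)-P(x,\cdot)\|_V\,\nu(dx).
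\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=\nu-\nu'\ne0$. Its Jordan parts $\eta^\pm$ have the same mass $s>0$, and
\[
\eta P=\frac1s\iint[P(x,\cdot)-P(x',\cdot)]\,\eta^+(dx)\,\eta^-(dx').
\]
By (\ref{kar}), $\|\eta P\|_V\le\rho[\eta^+(V)+\eta^-(V)]$, which is (\ref{con}). Banach's theorem gives a fixed point $\mu\in P_V(E)$ with $\|P^k(x,\cdot)-\mu\|_V\to0$ for each $x$. Integrating $P^k(x,B)\to\mu(B)$ shows that there is no other invariant probability measure. Finally, take norms in
$\nu-\mu=\nu(R-P)+(\nu-\mu)P$ and use (\ref{con}) to get (\ref{key}).
\end{proof}

\begin{corollary}\label{cor}
Let the kernels $P_j$ be $\rho$-contracting with a common $\rho$, and let $P$ be a Markov kernel with $d_j(x):=\|P_j(x,\cdot)-P(x,\cdot)\|_V\to0$ for each $x$. Then $P$ is $\rho$-contracting, and the invariant measures satisfy $\|\mu_j-\mu\|_V\to0$.
\end{corollary}

\begin{proof}
Finiteness of $P_jV$ and (\ref{kar}) pass to the limit. For a fixed $x'$ we have $d_j(x)\le d_j(x')+2\rho[V(x)+V(x')]$, so $(d_j)$ is null. Apply (\ref{key}) to the contracting kernel $P_j$, with $R=P$ and $\nu=\mu$. This gives $\|\mu-\mu_j\|_V\le\mu(d_j)/(1-\rho)\to0$.
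\end{proof}

We turn to the controlled model, keeping the labels of \cite{S} for the first three assumptions.

\ass{UEd}{For each $u\in\cU$ there is $\rho_u\in(0,1)$ such that all $P^u_m$, $m\in\N$, satisfy (\ref{kar}) with $\rho=\rho_u$.}
\ass{FPV}{$Q^u_mV\in B_V$ for each $u\in\cU$ and $m\in\N$.}
\ass{Conv}{$\|P^u_m(x,\cdot)-P^u_\infty(x,\cdot)\|_V\to0$ as $m\to\infty$, for each $u\in\cU$ and $x\in E$.}
\ass{Int}{For each $u\in\cU$ the functions $c_u$ and $\int_0^1T^u_s|c_u|\,ds$ belong to $B_V$.}

\begin{theorem}\label{th1}
Under (UEd) and (FPV), each $Q^u_m$ has a unique invariant probability measure $\mu^u_m$, and $\mu^u_m\in P_V(E)$. If (Conv) holds too, the same is true of $(T^u_t)$, with a measure $\mu^u_\infty$, and $\|\mu^u_m-\mu^u_\infty\|_V\to0$. If moreover (Int) holds, then
\begin{equation}\label{rew}
J^m_x(u)=\mu^u_m(c_u),\qquad m\in\N\cup\{\infty\},\ x\in E,
\end{equation}
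and so $J^m_x(u)\to J_x(u)$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem1} and Corollary \ref{cor}, $P=P^u_m$ has a unique invariant probability measure $\mu=\mu^u_m$, for $m=\infty$ as well under (Conv), and these measures converge as stated. Write $T_t=(Q^u_m)^{\lfloor2^mt\rfloor}$ if $m<\infty$, and $T_t=T^u_t$ otherwise. Since $T_s$ commutes with $P$, the measure $\mu T_s$ is $P$-invariant. Hence $\mu T_s=\mu$.

The functions $C=\int_0^1T_sc_u\,ds$ and $\bar C=\int_0^1T_s|c_u|\,ds$ lie in $B_V$ by (FPV) and (Int). For $k\le t<k+1$,
\[
\Big|\int_0^tT_sc_u(x)\,ds-\sum_{i=0}^{k-1}P^iC(x)\Big|\le P^k\bar C(x).
\]
Divide by $t$. As $P^kf(x)\to\mu(f)$ for $f\in B_V$, we get $J^m_x(u)=\mu(C)=\mu(c_u)$.
\end{proof}

Dependence on the control enters through the next assumption.

\ass{uCont}{If $u_n\to u$, then $\|Q^{u_n}_m(x,\cdot)-Q^u_m(x,\cdot)\|_V\to0$ for each $x\in E$ and $m\in\N$.}

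\begin{lemma}\label{lem2}
Let $u_n\to u$ and fix $m\in\N$. Under (FPV) and (uCont) the sequences
\[
e_n(x)=\|Q^{u_n}_m(x,\cdot)-Q^u_m(x,\cdot)\|_V,\qquad d_n(x)=\|P^{u_n}_m(x,\cdot)-P^u_m(x,\cdot)\|_V
\]
are null. Under (Int), so is $(c_{u_n}-c_u)$.
\end{lemma}

\begin{proof}
Write $Q_n=Q^{u_n}_m$ and $Q=Q^u_m$. The function $G=\sup_nQ_nV$ is finite by (uCont). Let $n(x)$ be the first $n$ with $Q_nV(x)\ge G(x)/2$. Then $v(x)=u_{n(x)}(x)$ is a Borel control and $G\le2Q^v_mV$. So $Q_nV\le KV$ for some $K$ and all $n$, and $(e_n)$ is null. The same argument with $|c_{u_n}|$ in place of $Q_nV$ proves the last claim. Finally,
\begin{equation}\label{tel}
Q_n^L-Q^L=\sum_{i=0}^{L-1}Q^i(Q_n-Q)Q_n^{L-1-i}.
\end{equation}
With $L=2^m$ this gives $d_n\le\sum_{i<L}K^{L-1-i}Q^ie_n$, a finite sum of null sequences.
\end{proof}

The following condition on a sequence $(u_n)$ is used only in the last part of the main theorem.

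\ass{Unif}{$\sup_n\rho_{u_n}<1$, and $s_m(x):=\sup_n\|P^{u_n}_m(x,\cdot)-P^{u_n}_\infty(x,\cdot)\|_V\to0$ as $m\to\infty$, for each $x\in E$.}

\begin{theorem}\label{th2}
Assume (UEd), (FPV) and (uCont). Let $u_n\to u$ and $x\in E$.
\begin{itemize}
\item[(i)] For each $m\in\N$, $\|\mu^{u_n}_m-\mu^u_m\|_V\to0$ as $n\to\infty$.
\item[(ii)] Under (Conv) and (Int), $\lim_{m\to\infty}\lim_{n\to\infty}J^m_x(u_n)=J_x(u)$.
\item[(iii)] Under (Conv), (Int) and (Unif), $J^m_x(u_n)\to J_x(u)$ as $n,m\to\infty$ in any manner, and $J_x(u_n)\to J_x(u)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) If $\sup_n\rho_{u_n}<1$, this is Lemma \ref{lem2} and Corollary \ref{cor}. The general case is Proposition \ref{prop} below.

(ii) By Lemma \ref{lem2}, $M=\sup_n\|c_{u_n}\|_V$ is finite. By (\ref{rew}), for $l,m\in\N\cup\{\infty\}$,
\begin{equation}\label{diff}
|J^m_x(u_n)-J^l_x(u)|\le M\|\mu^{u_n}_m-\mu^u_l\|_V+\mu^u_l(|c_{u_n}-c_u|).
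\end{equation}
For fixed $l$ the last term tends to $0$. Taking $l=m$ and using (i) gives $J^m_x(u_n)\to J^m_x(u)$. Theorem \ref{th1} gives the outer limit.

(iii) Let $n_j,m_j\to\infty$, where $m_j=\infty$ is allowed, and put $s_\infty=0$. The kernels $P_j=P^{u_{n_j}}_{m_j}$ are contracting with the common coefficient $\sup_n\rho_{u_n}$. For $l\in\N$ and $y\in E$,
\[
\|P_j(y,\cdot)-P^u_\infty(y,\cdot)\|_V\le s_{m_j}(y)+s_l(y)+\|P^{u_{n_j}}_l(y,\cdot)-P^u_\infty(y,\cdot)\|_V .
\]
As $j\to\infty$, the right side tends to $s_l(y)+\|P^u_l(y,\cdot)-P^u_\infty(y,\cdot)\|_V$ by Lemma \ref{lem2}, and this tends to $0$ as $l\to\infty$. Corollary \ref{cor} yields $\|\mu^{u_{n_j}}_{m_j}-\mu^u_\infty\|_V\to0$. Both claims now follow from (\ref{diff}) with $l=\infty$.
\end{proof}

\begin{remark}\label{rem}
Our assumptions compare with those of \cite{S} as follows.
\begin{itemize}
\item[(a)] We use one function $V$ for all controls, since (uCont) and (A) compare different controls in a single norm. The coefficient $\rho_u$ depends on $u$, as it does in \cite{S}.
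\item[(b)] In \cite{S}, (FPV) is a moment bound, uniform in $m$, at a time whose range is not specified. We need it at time $2^{-m}$, with no uniformity. Integer times alone do not suffice for (A); see Example \ref{ex2}.
\item[(c)] (Conv) is not listed in \cite[Theorem 2]{S}. It is assumed earlier there, and the proof uses it through Theorem 1 and Corollary 2 of that paper.
\item[(d)] The ergodicity assumptions (ER) and (ERd) are dropped. Assumption (CCon) of \cite{S} asks, for $c\in B_V$, that the unit time rewards $C$ be bounded in $B_V$ and converge pointwise as $m\to\infty$. Of this we keep only (Int). It is automatic for bounded $c$, and follows from (CCon) when $c$ is bounded on one side. When $c$ is unbounded on both sides, we understand the continuous time bound in (CCon) to hold for $|c|$. This controls the noninteger horizons in $J_x(u)$.
\item[(e)] We take $\cU$ to consist of all Borel controls. This is used only to handle control dependent constants, in Lemma \ref{lem2} and Proposition \ref{prop}. With constants uniform along $(u_n)$, the proof works for any subfamily of $\cU$. Without them, (A) can fail for a subfamily; see Example \ref{ex3}.
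\end{itemize}
\end{remark}

\section{Control dependent contraction coefficients}

If $\sup_n\rho_{u_n}=1$, we use (\ref{key}) with the two kernels exchanged. We must then show that the invariant measures do not concentrate on smaller and smaller sets. If they did, pasting the controls $u_n$ on those sets would give a single control that violates (UEd).

\begin{proposition}\label{prop}
Under (UEd), (FPV) and (uCont), $u_n\to u$ implies $\|\mu^{u_n}_m-\mu^u_m\|_V\to0$ for each $m\in\N$.
\end{proposition}

\begin{proof}
Keep the notation of Lemma \ref{lem2}, and put $\mu_n=\mu^{u_n}_m$, $\mu=\mu^u_m$ and $\gamma_n=\mu_n/\mu_n(V)$. Define probability measures $\pi_n(A)=\gamma_n(V1_A)$ and $\lambda=\sum_{n\ge1}2^{-n}\pi_n$, and let
\[
\theta=\inf_{\delta>0}\ \limsup_{n\to\infty}\ \sup\{\pi_n(A):\lambda(A)\le\delta\}.
\]
For $g\in B_V$ and $\varepsilon>0$,
\begin{equation}\label{cut}
|\gamma_n(g)|\le\varepsilon+\|g\|_V\,\pi_n\{|g|>\varepsilon V\}.
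\end{equation}
It suffices to prove $\theta=0$. Indeed, $\lambda\{d_n>\varepsilon V\}\to0$, so (\ref{cut}) then gives $\gamma_n(d_n)\to0$. The claim follows, because by (\ref{key})
\[
(1-\rho_u)\|\mu_n-\mu\|_V\le\mu_n(d_n)\le\gamma_n(d_n)\,[\mu(V)+\|\mu_n-\mu\|_V].
\]

Choose $0=n_0<n_1<\dots$ and Borel sets $B_j$ with $\lambda(B_j)\le4^{-n_{j-1}}$ and $\pi_{n_j}(B_j)>\theta-1/j$. The sets $A_j=B_j\setminus\bigcup_{i>j}B_i$ are disjoint. Since $\pi_n\le2^n\lambda$, we have $\pi_{n_j}(B_j\setminus A_j)\le2^{1-n_j}$, so $\pi_{n_j}(A_j)\to\theta$. Moreover,
\begin{equation}\label{off}
\gamma_{n_j}(g_j)\to0\quad\text{whenever $(g_j)$ is null and $g_j=0$ on $A_j$.}
\end{equation}
To see this, note that $D_j=\{|g_j|>\varepsilon V\}$ is disjoint from $A_j$ and $\lambda(A_j\cup D_j)\to0$. Thus $\limsup_j\pi_{n_j}(A_j\cup D_j)\le\theta$, which forces $\pi_{n_j}(D_j)\to0$, and (\ref{cut}) applies.

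Let $v=u_{n_j}$ on $A_j$ for each $j$, and $v=u$ elsewhere. Put $R=Q^v_m$. If $(f_j)$ is null, then so is $g_j=Q_{n_j}f_j-Rf_j$, because $|Q_{n_j}f_j|\le|Qf_j|+\|f_j\|_Ve_{n_j}$. Also $g_j=0$ on $A_j$. As $\gamma_{n_j}$ is $Q_{n_j}$-invariant, (\ref{off}) says that $\gamma_{n_j}(f_j-Rf_j)\to0$.

The sequence $h_j=V1_{A_j}$ is null, since the sets $A_j$ are disjoint. Fix $k\in\N$, take $f_j=R^ih_j$ for $0\le i<k2^m$, and add. We obtain
\[
\theta=\lim_j\gamma_{n_j}(h_j)=\lim_j\gamma_{n_j}\big((P^v_m)^kh_j\big).
\]
On the other hand, (\ref{con}) for the control $v$ gives
\[
\mu_{n_j}\big((P^v_m)^kh_j\big)\le\mu^v_m(h_j)+\rho_v^k\,[\mu_{n_j}(V)+\mu^v_m(V)].
\]
Divide by $\mu_{n_j}(V)\ge1$ and let $j\to\infty$. Then $\theta\le\rho_v^k[1+\mu^v_m(V)]$ for every $k$, so $\theta=0$.
\end{proof}

\section{Counterexamples}

The proofs above do not depend on this section. Throughout, $U=\{0\}\cup\{1/n:n\in\N\}$, so (uCont) only has to be checked as the action $1/n$ tends to $0$.

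\begin{example}\label{ex1}
{\it Without (Unif), both conclusions of Theorem \ref{th2}(iii) can fail, even though all assumptions of \cite[Theorem 2]{S} and (Conv) hold.}

Let $E=\{0,1,2,\dots\}$, $V\equiv1$ and $c(x,a)=1_{\{x\ne0\}}$. Consider the following controlled jump process. A state $x\ge1$ jumps to $0$, at rate $x$ under the action $1/x$ and at rate $1$ under any other action. The state $0$ jumps to $n$ at rate $1$ under the action $1/n$, and is absorbing under the action $0$. Let $Q^a_m$ be the kernel at time $h=2^{-m}$ under the constant action $a$. Thus the discretization holds the action fixed between grid times, as in \cite{S}.

Assumptions (FPV) and (Int) are trivial. Under any action the rate into $0$ is at least $1$ and the rate out of $0$ is at most $1$. So the probability $p(t)$ of being at $0$ satisfies $p'\ge1-2p$, and $P^u_m(x,\{0\})\ge(1-e^{-2})/2$ for all $x$, $u$ and $m\le\infty$. This gives (UEd) with $\rho=(1+e^{-2})/2$ for all controls. It also gives the aperiodicity and unique ergodicity required by (ER) and (ERd).

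For $n>x$, the laws $Q^{1/n}_m(x,\cdot)$ and $Q^0_m(x,\cdot)$ agree outside $\{0,n\}$. Under the action $1/n$ the mass $q(t)$ at $n$ satisfies $q(0)=0$ and $q'\le1-nq$. The two laws are therefore at distance at most $2/n$, which proves (uCont).

Now fix $u$ and $x$. The process $X^u$ started at $x$ stays in a set $F$ of at most three states. For $y\in F$, the laws $Q^u_m(y,\cdot)$ and $T^u_h(y,\cdot)$ come from two finite state processes with the same rates out of $y$, so they differ by $O(h^2)$. Identity (\ref{tel}), with $T^u_h$ in place of $Q$ and $Q^u_m$ in place of $Q_n$, gives
\[
\max_{k\le2^m}\|(Q^u_m)^k(x,\cdot)-T^u_{kh}(x,\cdot)\|_V=O(h).
\]
This proves (Conv). It also proves (CCon), since $s\mapsto T^u_sc_u(x)$ is continuous.

Let $u_n(0)=1/n$ and $u_n(x)=0$ for $x\ge1$. Then $u_n\to u\equiv0$, even uniformly. Under $u$ the process is absorbed at $0$. Under $u_n$ it eventually alternates between $0$ and $n$, at rate $1$ in both directions. Hence
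\[
J_x(u)=0,\qquad J_x(u_n)=\tfrac12\quad\text{for all }n.
\]
By Theorem \ref{th1}, $J^m_x(u_n)\to\frac12$ as $m\to\infty$ for each $n$, so the double limit fails as well.
\end{example}

\begin{example}\label{ex2}
{\it Moment bounds at integer times do not suffice for (A).}

Let $E=\mathbb Z$, $V(x)=\max(1,x)$ and $p_n=1/(8n)$, and use the same one step kernel for all $m$. For $j\ge1$ the chain moves from $-j$ to $j$ and from $j$ to $0$, whatever the action. From $0$ it moves to $-n$ with probability $p_n$ under the action $1/n$, and otherwise stays at $0$. Then (uCont) holds, because $V(-n)=1$.

If $u(0)=1/n$ and $k\ge2$, then $(Q^u_m)^k(x,\cdot)$ has mass at most $p_n$ at each of $\pm n$ and the rest at $0$. Its distance from $\delta_0$ is at most $(n+3)p_n\le\frac12$. If $u(0)=0$, it equals $\delta_0$. So (UEd) holds with $\rho=\frac12$, and $(P^u_m)^kV\le\frac32$ for all $k,m\in\N$ and all $u$. Yet for $u_n\equiv1/n$ we have $V(n)\mu^{u_n}_m(\{n\})=np_n/(1+2p_n)\to\frac18$, while the limit control has invariant measure $\delta_0$.
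\end{example}

\begin{example}\label{ex3}
{\it If the assumptions hold only on a subfamily of $\cU$, then (A) can fail.}

Let $E=\{0,1,2,\dots\}$ and $V\equiv1$, and admit only constant controls. Under the action $1/n$, each of the states $0$ and $n$ moves to the other with probability $p_n=1/(8n)$ and otherwise stays. In all other cases the chain moves to $0$. Then (FPV) and (uCont) hold, and (UEd) holds for the action $1/n$ with $\rho=1-p_n$. The invariant measures $(\delta_0+\delta_n)/2$ do not converge to $\delta_0$.
\end{example}

\section{CONCLUSIONS}

Under Kartashov's condition, convergence of the time discretization and stability with respect to the control both follow from the fixed point estimate (\ref{key}). Under the assumptions of Theorem \ref{th2}, no uniformity over Borel controls is needed at a fixed step or in the iterated limit. Exchanging the two limits does need a further assumption. Condition (Unif) is sufficient for this; we do not claim that it is necessary.

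\end{document}
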